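# Covering the fixed discontinuities of convex operators by convex hypersurfaces

Claude

*Autonomous unpublished manuscript*

**1. Introduction.** In [8], Koshi, Lai and Komuro studied convex operators $F$ from $\mathbb R$ into the set $P(\Omega)$ of measurable functions with values in $\mathbb R\cup\{+\infty\}$. They represent $F$ by a family of convex functions $F(\cdot,t)$, $t\in\Omega$. Their duality theory uses the fact that only countably many points are discontinuities of $F(\cdot,t)$ for a set of $t$ of positive measure [8, Lemma 11]. Indeed, a convex function on the line has at most two discontinuities, so at most $2/\varepsilon$ points are discontinuities with probability at least $\varepsilon$. We ask what replaces this count in several variables.

Let $(\Omega,\mu)$ be a probability space and $X$ a separable real Banach space. A convex operator $F:X\to P(\Omega)$ will always be given with a representation, that is, a function $F(p,t)\in\mathbb R\cup\{+\infty\}$ which is convex in $p$ and measurable in $t$. (On representations in several variables, see [7].) Let $\Delta_\varepsilon(F)$ be the set of points $p$ such that $F(\cdot,t)$ is discontinuous at $p$ for all $t$ in some measurable set $B_p$ with $\mu(B_p)\ge\varepsilon$. The points of $\Delta(F)=\bigcup_{\varepsilon>0}\Delta_\varepsilon(F)$ are the *fixed discontinuities* of $F$.

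A *convex hypersurface* is the boundary of a closed convex set with nonempty interior. The discontinuities of one convex function on $\mathbb R^d$ lie on one convex hypersurface. So the question is how many convex hypersurfaces are needed to cover $\Delta_\varepsilon(F)$.

We show that countably many always suffice if and only if $X$ is finite-dimensional (Theorem 1). For $X=\mathbb R^d$, let $N_d(\varepsilon)\le\infty$ be the least number that suffices for all $\Omega$ and $F$. Theorems 2, 3 and 4 give the following.

- If $d\le3$, then $N_d(\varepsilon)<\infty$ for every $\varepsilon>0$. Moreover $N_2(\varepsilon)\le32/\varepsilon^2$.
- If $d\ge4$, then $N_d(\varepsilon)<\infty$ for $\varepsilon>1-1/d$, and $N_d(\varepsilon)=\infty$ for $\varepsilon<1-1/d$.

Thus the critical probabilities in dimensions $1,2,3,4,5,\dots$ are $0,0,0,\frac34,\frac45,\dots$. We do not decide the case $\varepsilon=1-1/d$ for $d\ge4$.

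The closest results in analysis are those of Zajíček [13] and of Rataj and Zajíček [10]. They cover singular sets of a finite convex function by countably many, respectively finitely many, graphs of differences of convex functions. These results apply to the mean distance from a random convex set, but they do not give convex hypersurfaces. For instance, a saddle surface is such a graph, and countably many convex hypersurfaces do not cover it.

For finite sets, our question compares the convex cover number [3] with its fractional version (see the Corollary in Section 4). We know of no earlier treatment of this comparison. Related gaps between coloring and density were found for arithmetic progressions in [11], and gaps between measures of non-convexity in [4]. Our proof for $d=3$ uses recent theorems on graphs [1], [5], [12]. The examples for $d\ge4$ use the shift hypergraphs described in [11], and their induction is modeled on the partite construction of Nešetřil and Rödl [9].

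## 2. Preliminary lemmas

We say that $S\subset\mathbb R^d$ is *in convex position* if each $p\in S$ has a *normal*, that is, a unit vector $u_p$ with $\langle u_p,q-p\rangle\le0$ for all $q\in S$. This holds iff no point of $S$ is interior to $\operatorname{conv}S$, and iff $S$ lies on a convex hypersurface. Let $\operatorname{cov}E$ be the least number of sets in convex position that cover $E$, or $\infty$ if there is no finite cover.

LEMMA 1. *If $\operatorname{cov}V\le N$ for every finite $V\subset E$, then $\operatorname{cov}E\le N$.*

PROOF. Consider the compact space of all maps $p\mapsto(c_p,u_p)$ from $E$ to $\{1,\dots,N\}\times S^{d-1}$. For each $p,q$, the condition "$c_p\ne c_q$ or $\langle u_p,q-p\rangle\le0$" is closed. Any finitely many of these conditions can be satisfied together, so all can.

An *$\varepsilon$-sample* of a finite set $V\subset\mathbb R^d$ is a random subset $I\subset V$ which is always in convex position and satisfies $\Pr(p\in I)\ge\varepsilon$ for every $p\in V$. For each value of $I$ we fix normals $u_p=u_p(I)$, $p\in I$.

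Let $F:\mathbb R^d\to P(\Omega)$ be a convex operator, and let $K(t)$ be the closure of $\{p;\,F(p,t)<\infty\}$. All discontinuities of $F(\cdot,t)$ lie in $\partial K(t)$. Hence every finite $V\subset\Delta_\varepsilon(F)$ has the $\varepsilon$-sample $I(t)=\{p\in V;\ t\in B_p\}$. By Lemma 1, *to bound $N_d(\varepsilon)$ it suffices to bound $\operatorname{cov}V$ for finite sets $V$ having an $\varepsilon$-sample.*

LEMMA 2. *Let $d\ge2$. A finite set with an $\varepsilon$-sample is the union of two sets $V$ of the following kind. In suitable coordinates $p=(x_p,z_p)\in\mathbb R^{d-1}\times\mathbb R$, the $x_p$ are distinct, and there are a random subset $J\subset V$ and random slopes $s_p\in\mathbb R^{d-1}$ $(p\in J)$, with finitely many values, such that $\Pr(p\in J)\ge\varepsilon/2$ for all $p\in V$ and*
$$z_q\ge z_p+\langle s_p,x_q-x_p\rangle\qquad(p,q\in J).\tag{1}$$

PROOF. Choose a vertical direction which is orthogonal to none of the finitely many normals and parallel to no segment joining two of the points. Let $V$ consist of those $p$ for which, with probability at least $\varepsilon/2$, $p\in I$ and $u_p$ points downward. Let $J$ be the set of $p\in I\cap V$ with downward normal, and write this normal as a positive multiple of $(s_p,-1)$. For the remaining points, reverse the vertical direction.

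Given a finite $V\subset\mathbb R^{d-1}\times\mathbb R$ and non-random slopes $m=(m_p)_{p\in V}$, put $\ell_p(x)=z_p+\langle m_p,x-x_p\rangle$. Write $p\to q$ if $z_q<\ell_p(x_q)$. Let $G(m)$ be the graph on $V$ in which $p,q$ are adjacent if $p\to q$ or $q\to p$. Its independent sets are in convex position. Hence $\operatorname{cov}V\le\chi(G(m))$, where $\chi$ is the chromatic number.

A class of graphs has *asymptotic dimension at most $n$* if for each $r$ there is $R$ with the following property. The vertex set of every graph in the class can be partitioned into sets of diameter at most $R$, arranged in $n+1$ families, so that distinct sets of one family are at distance greater than $r$. Distances are measured in the whole graph. A *string graph* is an intersection graph of path-connected subsets of the plane. Finite string graphs have asymptotic dimension at most 2 by [5, Theorem 1.2].

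LEMMA 3. *For $d=3$, the class of all graphs $G(m)$ is closed under induced subgraphs and has asymptotic dimension at most 2.*

PROOF. The first assertion is clear. Let $\Sigma_p$ be the union of $\{p\}$ and all segments $[p,q]$ with $p\to q$. Every point of $\Sigma_p\setminus\{p\}$ lies strictly below the graph of $\ell_p$. Let $G'$ be the intersection graph of the projections of the sets $\Sigma_p$ to $\mathbb R^2$. It is a string graph containing $G=G(m)$.

Suppose that $p\ne p'$ and that $a\in\Sigma_p$ and $a'\in\Sigma_{p'}$ have the same projection. By symmetry we may assume that either $a$ is strictly below $a'$, or $a=a'\ne p'$. In both cases $a$ is strictly below the graph of $\ell_{p'}$. The same is then true of $p$ or of some $q$ with $p\to q$. So $p$ and $p'$ are at distance at most 2 in $G$.

Thus $\operatorname{dist}_{G'}\le\operatorname{dist}_G\le2\operatorname{dist}_{G'}$. The partitions for $G'$ therefore serve for $G$, with $2R$ in place of $R$.

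The Burling graphs $G_k$, each with a family $\mathcal Q_k$ of independent sets, are defined as follows. The graph $G_1$ has one vertex, and $\mathcal Q_1$ consists of its vertex set. To form $G_{k+1}$, take $G_k$ and, for each $S\in\mathcal Q_k$, a new copy $(G^S,\mathcal Q^S)$ of $(G_k,\mathcal Q_k)$. For each $Q\in\mathcal Q^S$ add a vertex $v_Q$ with neighborhood $Q$. The family $\mathcal Q_{k+1}$ consists of all the sets $S\cup Q$ and $S\cup\{v_Q\}$.

We use the following theorem [1, Theorem 1.4]. *Suppose that a class of finite graphs is closed under induced subgraphs and has finite asymptotic dimension. Then, for each $k$, its members containing neither the complete graph $K_k$ nor $G_k$ have bounded chromatic number.* (Our $G_k$ is the unmarked part of the graph $B_{k+1}$ of [1].)

LEMMA 4. *Let $d=3$ and $\kappa>0$. If $G(m)$ has a random independent set containing each vertex with probability at least $\kappa$, then $\chi(G(m))$ is bounded in terms of $\kappa$ alone.*

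PROOF. Walczak [12] found weights on the vertices of $G_k$, with total $\frac{k+1}2|\mathcal Q_k|$, such that the weight of an independent set is at most the number of members of $\mathcal Q_k$ that it meets. So no independent set of $G_k$ carries more than the fraction $2/(k+1)$ of the weight.

By taking expectations, every weighted subgraph of $G(m)$ has an independent set carrying at least the fraction $\kappa$ of its weight. Hence $G(m)$ contains neither $K_k$ nor $G_k$ when $k>2/\kappa$. Apply Lemma 3 and the theorem just quoted.

The next two lemmas hold in every dimension. We need two classical results.

(A) (Alon and Kleitman [2].) Let $m\ge d+1$. Suppose that among any $m$ members of a finite family of nonempty compact convex sets in $\mathbb R^d$, some $d+1$ have a common point. Then some set whose size is bounded in terms of $m$ and $d$ meets every member.

(B) (Dudley [6, Lemma 7.13].) For $\tau>0$ there is $L=L(d,\tau)$ such that, for any probability measure on $\mathbb R^d$, the open half-spaces can be divided into $L$ classes within each of which all symmetric differences have measure at most $\tau$.

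For a sample $I$ of $V$, a point $p\in V$ and $o\in\mathbb R^d$, put
$$E(p,o)=\{p\in I\text{ and }\langle u_p,o-p\rangle>0\},\qquad\beta(p,o)=\Pr E(p,o).$$

LEMMA 5. *For $\delta>0$ there is $M=M(d,\delta)$ with the following property. For every sample of $V$ and every $V'\subset V$, there is $W\subset\operatorname{conv}V'$ with $|W|\le M$ such that each $p\in V'$ satisfies $\beta(p,o)\le\delta$ for some $o\in W$.*

PROOF. Put $\delta'=\delta/(d+1)$ and $C_p=\operatorname{conv}\{q\in V';\ \beta(p,q)\le\delta'\}$ for $p\in V'$. Then $p\in C_p$, and Carathéodory's theorem gives $\beta(p,o)\le\delta$ for all $o\in C_p$. So it is enough to verify the hypothesis of (A) for the sets $C_p$.

Let $r=\lceil2/\delta'\rceil+d+1$, $\tau=r^{-2}$ and $m=(L(d,\tau)+1)^r$. Take any $m$ points of $V'$, and call one of them $p_1$. Apply (B) to the law of $u_{p_1}$ given $p_1\in I$. The other points $q$ fall into $L$ classes, within each of which the events $E(p_1,q)$ differ by probability at most $\tau$. Keep a largest class, choose $p_2$ in it, and repeat. After $r$ steps at least one point $q$ remains, and
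$$\Pr\big(E(p_i,q)\,\triangle\,E(p_i,p_j)\big)\le\tau\qquad(i<j\le r).$$

On $E(p_i,p_j)$ we have $p_j\notin I$, whereas on $E(p_j,q)$ we have $p_j\in I$. Hence $\Pr(E(p_i,q)\cap E(p_j,q))\le\tau$, and
$$\sum_{i=1}^r\beta(p_i,q)\le1+\binom r2\tau\le2.$$
At least $d+1$ of the terms are therefore at most $\delta'$. The corresponding sets $C_{p_i}$ all contain $q$.

LEMMA 6. *Let $\delta>0$. Suppose that $V$ has a $(1-1/d+\delta)$-sample whose normals always satisfy $\langle u_p,o-p\rangle<0$ for one fixed point $o$. Then $\operatorname{cov}V\le1+1/\delta$.*

PROOF. Let $K$ be the intersection of the half-spaces $\{q;\ \langle u_p,q-p\rangle\le0\}$, $p\in I$. Then $o\in\operatorname{int}K$ and $I\subset\partial K$; in particular $o\notin V$. Put $\alpha(p)=\Pr(p\in\operatorname{int}K)$. We have
$$\Pr(p\notin K)\le1/d-\delta-\alpha(p)\qquad(p\in V).$$

It suffices to show that $S=\{p\in V;\ k\delta\le\alpha(p)<(k+1)\delta\}$ is in convex position for each integer $k\ge0$. Suppose that $q\in S$ is interior to $\operatorname{conv}S$. The ray from $o$ through $q$ leaves $\operatorname{conv}S$ beyond $q$, at a boundary point. This point is a convex combination of $d$ points $p_1,\dots,p_d\in S$, repetitions being allowed. Whenever all the $p_i$ lie in $K$, the point $q$ lies in $\operatorname{int}K$. Hence
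$$\alpha(q)\ge1-\sum_{i=1}^d\big(1/d-\delta-\alpha(p_i)\big)\ge d(k+1)\delta,$$
contrary to $q\in S$.

## 3. Covering theorems

THEOREM 1. *For every convex operator $F:\mathbb R^d\to P(\Omega)$, countably many convex hypersurfaces cover $\Delta(F)$. If $X$ is an infinite-dimensional separable Banach space and $0<\varepsilon<1$, there is a convex operator $F:X\to P([0,1))$, finite on a fixed ball, such that countably many convex hypersurfaces do not cover $\Delta_\varepsilon(F)$.*

PROOF. Let $X=\mathbb R^d$, and choose a set $B_p$ of positive measure for each $p\in\Delta(F)$. For each member $O$ of a countable base of $\mathbb R^d$, let $U_O$ have the greatest measure among countable unions of sets $B_p$ with $p\in O\cap\Delta(F)$. Then $U_O$ contains each such $B_p$ up to a null set. So $B'_p=\bigcap_{O\ni p}U_O$ has positive measure. If $t\in B'_p$, every neighborhood of $p$ meets $\partial K(t)$, and hence $p\in\partial K(t)$.

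Let $\mathcal A$ be the countable algebra generated by the sets $U_O$. Each $B'_p$ can be approximated in measure by members of $\mathcal A$. Thus $\Delta(F)$ is the union of the sets
$$E_A=\{p\in\Delta(F);\ \mu(A\setminus B'_p)<\mu(A)/(2d+1)\},\qquad A\in\mathcal A.$$
Any $2d+1$ points of $E_A$ lie on a common $\partial K(t)$. By Steinitz's theorem, an interior point of $\operatorname{conv}E_A$ is interior to the convex hull of at most $2d$ points of $E_A$. Therefore $E_A$ is in convex position.

Now let $X$ be infinite-dimensional. By Markushevich's theorem there is a biorthogonal system $(e_n,e_n^*)_{n\ge0}$ such that $X_0=\operatorname{span}\{e_n\}$ is dense. Let $h_0=1,h_1,\dots$ be the Haar functions on $[0,1)$, with supremum norm 1, and let $\mu$ be Lebesgue measure. Put
$$\lambda_t=\sum_{n\ge0}2^{-n}\|e_n^*\|^{-1}h_n(t)\,e_n^*\in X^*\setminus\{0\}.$$
Let $F(p,t)=0$ if $\lambda_t(p)\le0$, and $F(p,t)=+\infty$ otherwise. Then $F$ vanishes on a fixed ball about $-e_0$. We have $\Delta_\varepsilon(F)=\{\zeta\ge\varepsilon\}$, where $\zeta(p)=\mu\{t;\ \lambda_t(p)=0\}$. By Fatou's lemma $\zeta$ is upper semi-continuous. So the closure $E$ of $\{\zeta>\varepsilon\}$ lies in $\Delta_\varepsilon(F)$, and $0\in E$.

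Suppose that countably many convex hypersurfaces cover $E$. By Baire's theorem one of them, $\partial C$, contains a neighborhood in $E$ of some point $p$ with $\zeta(p)>\varepsilon$. Let $\phi\in X^*\setminus\{0\}$ support $C$ at $p$. If
$$\mu\{t;\ \lambda_t(v)\ne0\}<\zeta(p)-\varepsilon,$$
then $p+sv\in E$ for all real $s$. Hence $p+sv\in C$ for small $|s|$, and $\phi(v)=0$. Such vectors $v$ span a space containing $X_0$, because $v\mapsto(t\mapsto\lambda_t(v))$ is a linear bijection of $X_0$ onto the dyadic step functions. Thus $\phi=0$, a contradiction.

THEOREM 2. *For every $\varepsilon>0$ we have $N_1(\varepsilon)\le2/\varepsilon$, $N_2(\varepsilon)\le32/\varepsilon^2$ and $N_3(\varepsilon)<\infty$.*

PROOF. The case $d=1$ was noted in the Introduction. Let $V$, $J$ and $s_p$ be as in Lemma 2, and let $\nu_p$ be the law of $s_p$ given $p\in J$. We choose slopes $m_p$ for which $\chi(G(m))$ is small.

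Let $d=2$, and let $m_p$ be a median of $\nu_p$. For $x_p<x_q$, let $\sigma_{pq}$ be the slope of $[p,q]$. Then $p$ and $q$ are non-adjacent iff $m_p\le\sigma_{pq}\le m_q$. This relation is transitive, since $\sigma_{pr}$ lies between $\sigma_{pq}$ and $\sigma_{qr}$ when $x_p<x_q<x_r$. By Dilworth's theorem, $G(m)$ has a clique $A$ with $|A|=\chi(G(m))$.

Let $(J',s')$ be an independent copy of $(J,s)$, and put
$$R=\{p\in J\cap J';\ s'_p\le m_p\le s_p\}.$$
By (1), $R$ is independent in $G(m)$, so $|A\cap R|\le1$. Each point belongs to $R$ with probability at least $(\varepsilon/4)^2$. Hence $|A|\le16/\varepsilon^2$. Adding the bounds for the two sets of Lemma 2 gives $32/\varepsilon^2$.

Let $d=3$. By Rado's centerpoint theorem there is $m_p\in\mathbb R^2$ such that every closed half-plane containing $m_p$ has $\nu_p$-measure at least $1/3$. Take eight independent copies $(J^i,s^i)$ of $(J,s)$, and put
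$$R=\{p\in J^1\cap\dots\cap J^8;\ m_p\in\operatorname{conv}\{s_p^1,\dots,s_p^8\}\}.$$
Again (1) shows that $R$ is independent in $G(m)$.

Condition on $p\in\bigcap_iJ^i$. If $p\notin R$, the eight slopes lie in an open half-plane with $m_p$ on its boundary. Then there is an $i$ such that, seen from $m_p$, the other seven have angles in $[\theta_i,\theta_i+\pi)$, where $\theta_i$ is the angle of $s_p^i$. The finitely many atoms of $\nu_p$ in such a sector lie in an open half-plane with $m_p$ on its boundary, so their mass is at most $2/3$. The conditional probability of $p\notin R$ is therefore at most $8(2/3)^7<1/2$. Lemma 4 applies with $\kappa=\frac12(\varepsilon/2)^8$.

THEOREM 3. *If $\varepsilon>1-1/d$, then $N_d(\varepsilon)<\infty$.*

PROOF. Write $\varepsilon=1-1/d+(d+2)\delta$, and let $V$ have an $\varepsilon$-sample $I$. We subdivide $V$ in $d+1$ rounds. After $k$ rounds, each remaining piece $V'$ will have affinely independent points $o_1,\dots,o_k$ with $\beta(p,o_i)\le\delta$ for all $p\in V'$ and $i\le k$.

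Given such a piece with $k\le d$, choose a hyperplane $H$ containing $o_1,\dots,o_k$. Set aside $V'\cap H$, which is in convex position. Apply Lemma 5 to the part of $V'$ on each side of $H$. This divides $V'\setminus H$ into at most $2M$ pieces, each with a new point $o_{k+1}\notin H$.

The number of sets put aside and the number of final pieces are bounded in terms of $d$ and $\delta$. For a final piece $V'$, put
$$I'=\{p\in I\cap V';\ \langle u_p,o_i-p\rangle\le0\text{ for }i=1,\dots,d+1\}.$$
This is a $(1-1/d+\delta)$-sample of $V'$. No hyperplane contains all the $o_i$, so their barycenter $o$ satisfies $\langle u_p,o-p\rangle<0$ for $p\in I'$. Lemma 6 gives $\operatorname{cov}V'\le1+1/\delta$.

## 4. Sharpness in dimension at least four

Let $d\ge4$ and $0<\varepsilon<1-1/d$. For each $N$ we shall construct finitely many segments which $N$ convex hypersurfaces cannot cover, although each segment lies on the boundary of a random polyhedron with probability at least $\varepsilon$.

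Let $\Omega=[0,1]^{\mathbb N}$ with the product measure. The next lemma is a form of a result of Nešetřil, Rödl and Sales; its proof follows [11, Theorem 3.3].

LEMMA 7. *For each $N$ there are a family $\mathcal H$ of $d$-element subsets of some set $\{1,\dots,n\}$ and measurable sets $A_1,\dots,A_n\subset\Omega$ with the following properties. Every coloring of $\{1,\dots,n\}$ with $2^N$ colors is constant on some $e\in\mathcal H$, and*
$$\mu\Big(A_a\setminus\bigcap_{b\in e}A_b\Big)\ge\varepsilon\qquad(a\in e\in\mathcal H).$$

PROOF. Take a multiple $k$ of $d$ with $1-1/d-2d/k\ge\varepsilon$. Identify $1,\dots,n$ with the $k$-element subsets of $\{1,\dots,m\}$. Each $(k+d-1)$-element subset gives a member of $\mathcal H$, consisting of its $d$ runs of $k$ consecutive elements. For large $m$, Ramsey's theorem gives the coloring property.

For $a=\{i_1<\dots<i_k\}$, let $r(a)$ be the position of the largest of $t_{i_1},\dots,t_{i_k}$. Let $A_a$ be the event that $d$ does not divide $r(a)$, so that $\mu(A_a)=1-1/d$. Given $e\in\mathcal H$, consider the largest $t_i$ with $i$ in the union of its runs. Except with probability at most $2d/k$, this $i$ belongs to all $d$ runs. In that case the numbers $r(b)$, $b\in e$, are $d$ consecutive integers. Hence $\mu(\bigcap_{b\in e}A_b)\le2d/k$.

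Fix $N$ and $\mathcal H$. We call $1,\dots,n$ *labels* and the members of $\mathcal H$ *edges*. Write points of $\mathbb R^d$ as $(x,y,z)\in\mathbb R^{d-2}\times\mathbb R\times\mathbb R$, and put $\pi(x,y,z)=x$. An affine function is *normalized* if its coefficient of $z$ is 1.

Let $\Gamma=\{(r,r^2,\dots,r^{d-2});\ r\in\mathbb R\}$. Any $d-1$ distinct points of $\Gamma$ are affinely independent. For each $\xi\in\Gamma$ there is an affine function $\varphi_\xi$ which vanishes at $\xi$ and is positive on the rest of $\Gamma$. This is where $d\ge4$ is used. Below, $\xi_0,\xi_1,\dots$ denote distinct points of $\Gamma$.

The construction uses two kinds of objects. The first carries a segment, and the second reserves room for later insertions.

- An *item* consists of an edge $e$, a compact nondegenerate segment $D$ with a label $a\in e$, and normalized affine functions $g_b$, $b\in e\setminus\{a\}$, which vanish on $D$.
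- A *socket of level $j$*, where $1\le j\le n$, consists of an affine map $s(x)=(x,Y(x),Z(x))$ and a normalized affine function $h$ with $h\circ s=0$. Its *pins* are the points $s(\xi_i)$ for $i=0$ and for $j\le i\le n$. The pin $s(\xi_i)$ has label $i$.

A *system* is a finite family of items and sockets satisfying two conditions.

(S1) Each function $g_b$ of an item is positive on the segments of the other items and at all pins, except possibly on segments and pins with label $b$.

(S2) The function $h$ of each socket is positive on all segments and at the pins of all other sockets.

The function of a socket has the form $h=z-Z(x)-\sigma(y-Y(x))$. For $\theta>0$ put
$$T_\theta(x,y,z)=(x,\ Y(x)+\theta y,\ Z(x)+\sigma\theta y+\theta^2z).$$
This invertible affine map preserves $x$. We let it act on functions by $g\mapsto\theta^2g\circ T_\theta^{-1}$, that is,
$$z-cy-Q(x)\ \longmapsto\ h-\theta c\,(y-Y(x))-\theta^2Q(x).\tag{2}$$
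It carries systems to systems.

A set with label $i$ is *$(j,\rho)$-placed* if $\pi$ maps it into the open ball $B(\xi_i,\rho)$ when $i>j$, and into $B(\xi_0,\rho)$ when $i\le j$.

LEMMA 8. *Let $(s,h)$ be a socket of level $j$ in a system $\mathcal S$, and let $O$ be an open set containing $s(\xi_j)$. There is $\rho>0$ with the following property. Let $\mathcal S'$ be a system whose sockets have level at least $j$ and whose segments are $(j-1,\rho)$-placed. Let $O'$ be a bounded set with $\pi(O')\subset B(\xi_j,\rho)$. Then, for small $\theta$, replacing $(s,h)$ by $T_\theta\mathcal S'$ gives a system, and $T_\theta O'\subset O$.*

PROOF. Choose an open neighborhood $U_i$ of each pin $s(\xi_i)$ on which the inequalities required at that pin still hold, with $U_j\subset O$. On $U_0$, all functions of $\mathcal S$ other than $h$ are positive. Choose $\rho$ so that $s$ maps the closure of $B(\xi_i,\rho)$ into $U_i$ for each of these $i$.

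As $\theta\to0$, $T_\theta$ tends to $s\circ\pi$ uniformly on bounded sets. So for small $\theta$ the new segments and pins with label $i\ge j$ lie in $U_i$, the other new segments and pins lie in $U_0$, and $T_\theta O'\subset U_j$. The old functions therefore have the required signs on the new segments and pins.

By (2), the new functions tend to $h$, which is positive on the compact union of the old segments and the remaining old pins. Finally, $T_\theta$ preserves the inequalities within $\mathcal S'$.

We next describe the obstruction to covering. A *cell* is a bounded open set with a label. A *trap* for an edge $e$ consists of the segment $D$ of an item and $d+1$ cells with labels in $e$, subject to two conditions:

- $D$ lies in one of the cells;
- some point $w$ on the line through $D$ is interior to every convex set that meets all $d+1$ cells.

A socket *serves* a cell with label $i$ if it has level $i$ and its pin $s(\xi_i)$ lies in the cell.

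LEMMA 9. *Let $\xi_0,\dots,\xi_n\in\Gamma$ be distinct, $e\in\mathcal H$ and $\rho>0$. There are a system with one item and $d+1$ sockets, and a trap for $e$ on this item, such that the segment and the cells are $(0,\rho)$-placed and each cell is served by its own socket.*

PROOF. Write $e=\{b_1>\dots>b_d\}$ and put $b_{d+1}=b_d$. Let $v_k=(\xi_{b_k},y_k,z_k)$, where
$$(y_k,z_k)=(0,0)\ \ (k<d),\qquad(y_d,z_d)=(1,0),\qquad(y_{d+1},z_{d+1})=(2,d+\tfrac12).$$
These points are the vertices of a $d$-simplex, whose facet $v_1\cdots v_d$ lies in $\{z=0\}$.

Put $\varphi_k=\varphi_{\xi_{b_k}}$. For $1\le k\le d+1$ define a socket of level $b_k$ by
$$h_k=z-z_k-k(y-y_k)+M_k\varphi_k(x),$$
$$s_k(x)=\big(x,\ y_k+L_k\varphi_k(x),\ z_k+(kL_k-M_k)\varphi_k(x)\big).$$
Its pin with label $b_k$ is $v_k$. Call its other pins *outer*. We choose the constants in the order $M_1,L_1,M_2,L_2,\dots$.

Take $M_k$ so large that $h_k$ is positive at every $v_l$ with $l\ne k$ and at the outer pins of the sockets $l<k$. Those outer pins have label 0 or a label greater than $b_l\ge b_k$, so $\varphi_k>0$ there. Also $\varphi_k>0$ at $\pi(v_l)$ unless $\{k,l\}=\{d,d+1\}$, and $h_d(v_{d+1})=h_{d+1}(v_d)=\frac12$. So this choice is possible.

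Then take $L_k$ so large that $z$ and all $h_l$ with $l<k$ are positive at the outer pins of socket $k$. This is possible because the coefficients of $L_k$ in their values at $s_k(\xi_i)$ are $k\varphi_k(\xi_i)>0$ and $(k-l)\varphi_k(\xi_i)>0$. Now (S2) holds for all pins.

Let $\bar v$ be the barycenter of $v_1,\dots,v_d$. For $\gamma>0$ and $0<\eta\le\frac12$, put
$$w=\bar v+(0,0,\gamma),\qquad q=(1-\eta)v_1+\eta\bar v.$$
For $2\le k\le d$ put $g_{b_k}=z+\gamma f_k$, where $f_k$ is the affine function, independent of $z$, determined by
$$f_k(v_1)=\frac{\eta}{1-\eta},\qquad f_k(v_l)=1\ \ (2\le l\le d,\ l\ne k),\qquad f_k(\bar v)=-1.$$
Then $g_{b_k}(w)=g_{b_k}(q)=0$, and the coefficients of $f_k$ are bounded independently of $\eta$.

Fix $\gamma$ so small that $w$ is interior to the simplex and, for every $\eta$, each $g_{b_k}$ is positive at $v_{d+1}$ and at all outer pins. This is possible because $z>0$ at those points. Then $g_{b_k}$ is positive at every pin except $v_k$, which has label $b_k$. So (S1) holds.

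As cells take balls $O_k$ about $v_k$, with label $b_k$ and radius less than $\rho$. Take them so small that $w$ is interior to every simplex with one vertex in each $O_k$. Fix $\eta$ with $q\in O_1$. Each $h_k$ is nonnegative at $v_1,\dots,v_d$ and vanishes at no more than one of them, so $h_k(q)>0$. Finally let $D\subset O_1$ be a segment about $q$ on the line $qw$, so short that all $h_k$ are positive on it. Give $D$ the label $b_1$.

A *frame* is a family of traps, one for each edge. Given arbitrary sets $C_1,\dots,C_N\subset\mathbb R^d$, the *color* of a cell $O$ is $\{k;\ C_k\cap O\ne\emptyset\}$. A frame is *$j$-uniform* if, for each label $a\le j$, all its cells with label $a$ have the same color.

LEMMA 10. *Let $0\le j\le n$ and $\rho>0$, and let $\xi_0,\xi_{j+1},\dots,\xi_n$ be any distinct points of $\Gamma$. There is a system with finitely many frames such that:*

(i) *all segments and cells are $(j,\rho)$-placed;*

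(ii) *each cell with label greater than $j$ is served by its own socket, and there are no other sockets;*

(iii) *for any sets $C_1,\dots,C_N$, some frame is $j$-uniform.*

PROOF. We use induction on $j$. For $j=0$, consider the sockets of level 1 given by
$$s^k(x)=(x,k,k^2),\qquad h^k=z-2ky+k^2,\tag{3}$$
for $k=1,\dots,|\mathcal H|$. They form a system, since $h^k\circ s^l=(k-l)^2$. By Lemma 8 we can replace them one at a time by the systems of Lemma 9, one for each edge, each built with a sufficiently small radius. We obtain one frame, and (iii) holds trivially.

Let $j\ge1$. Choose $\xi_j\in\Gamma\cap B(\xi_0,\rho/2)$ different from the given points. By a *block* we mean a system with frames supplied by the case $j-1$, for the points $\xi_0,\xi_j,\dots,\xi_n$ and some radius at most $\rho/2$. Its properties (i)–(iii) are preserved by the maps $T_\theta$.

Start with one block, of generation 0. For $g=0,\dots,N-1$ in turn, consider each cell $O$ with label $j$ in each block of generation $g$. By Lemma 8, replace the socket serving $O$ by a block of sufficiently small radius, in such a way that all cells with label $j$ of the new block lie in $O$. The new block has generation $g+1$. At the end, delete the remaining sockets of level $j$, and keep the frames of all blocks.

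Condition (ii) is clear. Condition (i) holds because $B(\xi_j,\rho/2)\subset B(\xi_0,\rho)$.

To prove (iii), let $C_1,\dots,C_N$ be given. Suppose that in some block the colors of the cells with label $j$ are subsets of a set $c$ and are not all equal. One of them is a proper subset $c'$ of $c$. In the block inserted at that cell, all cells with label $j$ have colors contained in $c'$. Start at generation 0 with $c=\{1,\dots,N\}$. After at most $N$ such steps we reach a block in which all cells with label $j$ have the same color. This block has a $(j-1)$-uniform frame, which is then $j$-uniform.

THEOREM 4. *Let $d\ge4$ and $0<\varepsilon<1-1/d$. There is a convex operator $F:\mathbb R^d\to P([0,1]^{\mathbb N})$, finite on a fixed nonempty open set, such that finitely many convex hypersurfaces do not cover $\Delta_\varepsilon(F)$.*

PROOF. For each $N$, let $\mathcal S_N$ be the system of Lemma 10 with $j=n$, $\xi_0=0$ and $\rho=1$. Its segments lie in $\{|x|<1\}$.

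We first show that $N$ convex hypersurfaces $\partial C_1,\dots,\partial C_N$ cannot cover these segments. Suppose that they do, and take an $n$-uniform frame for $C_1,\dots,C_N$. It defines a coloring of the labels with at most $2^N$ colors, labels in no edge being colored arbitrarily. By Lemma 7, the frame contains a trap whose cells all have the same color.

The segment $D$ of this trap is covered by the finitely many closed sets $\partial C_k$. So some $\partial C_k$ contains a nondegenerate subsegment of $D$. Then $C_k$ meets the cell containing $D$, hence all cells of the trap, and so $w\in\operatorname{int}C_k$. But a hyperplane supporting $C_k$ at the midpoint of the subsegment contains the whole line through $D$, and hence $w$. This is a contradiction.

Next we move the systems apart. Replace $\mathcal S_N$ by its image under the map $T_\theta$ belonging to the socket (3) with $k=N$. Note that $h^N=z-y^2+(y-N)^2$. By (2), we can take $\theta=\theta_N$ so small that the segments of $\mathcal S_N$ satisfy $|y-N|\le\frac1{10}$ and $|z-y^2|\le\frac1{10}$, and its functions $g$ satisfy
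$$g\ge z-y^2+(y-N)^2-\tfrac1{10}(1+|y-N|)\qquad(|x|\le1).$$
These functions are positive on the segments of every other system $\mathcal S_M$, where $|y-N|\ge\frac9{10}$. They are also positive on the open set $U=\{|x|<1,\ z>y^2+1\}$.

Consider an item of $\mathcal S_N$ with edge $e$ and label $a$, and the sets $A_b$ given by Lemma 7 for this $N$. Call the item *active* at $t$ if $t\in A_a\setminus\bigcap_{b\in e}A_b$. An active item selects its function $g_b$, where $b$ is the least element of $e$ with $t\notin A_b$. Let $K(t)$ be the closed convex set on which all selected functions, from all the systems, are nonnegative. Put $F(p,t)=0$ for $p\in K(t)$ and $F(p,t)=+\infty$ otherwise. Since there are countably many items, $F$ is measurable in $t$. It vanishes on $U$.

If an item of $\mathcal S_N$ selects $g_b$, then $t\notin A_b$, so no active item of $\mathcal S_N$ has label $b$. By (S1) and the choice of the $\theta_N$, the segment of every active item therefore lies in $K(t)$. It lies in $\partial K(t)$, because its own selected function vanishes on it. Hence $F(\cdot,t)$ is discontinuous at all its points. Each item is active with probability at least $\varepsilon$, so $\Delta_\varepsilon(F)$ contains the segments of every $\mathcal S_N$. This proves the theorem.

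For a nonempty finite $V\subset\mathbb R^d$, let $\operatorname{cov}^*V$ be the fractional covering number of $V$ by sets in convex position. It equals $1/\varepsilon$ for the largest $\varepsilon$ such that $V$ has an $\varepsilon$-sample. The proofs of Theorems 2 and 3, together with Theorem 4 and Lemma 1, give the following.

COROLLARY. *Let $V$ range over nonempty finite sets, with convex position understood as in Section 2. In the plane, $\operatorname{cov}V\le32(\operatorname{cov}^*V)^2$. In $\mathbb R^3$, $\operatorname{cov}V$ is bounded by a function of $\operatorname{cov}^*V$. In $\mathbb R^d$ with $d\ge4$, the condition $\operatorname{cov}^*V\le c$ bounds $\operatorname{cov}V$ if $c<d/(d-1)$, and does not bound it if $c>d/(d-1)$.*

Remark concerning the Fenchel–Moreau theorem. Let $F^{**}(\cdot,t)$ be the biconjugate of $F(\cdot,t)$. Theorems 1–4 remain true if "discontinuous at $p$" is replaced by "$F^{**}(p,t)\ne F(p,t)$". In $\mathbb R^d$ the second condition implies the first. In the examples of Theorems 1 and 4, it suffices to replace the effective domain of $F(\cdot,t)$ by its interior.
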